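# The Likelihood of Discretely Observed Hypoelliptic Rough Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the high-frequency limit of the exact likelihood of a discretely observed rough differential equation with fewer drivers than dimensions. The driver is a fractional Brownian motion with $1/4<H<1/2$, and the vector fields satisfy an equiregular parabolic Hörmander condition of any step. The work has two parts. First we move the driver so that a perturbed equation reproduces the observations, which gives a likelihood on the space of drivers. Then we integrate out the unobserved part of the driver. The outcome is local asymptotic mixed normality, with explicit rates for every layer of brackets and an information that degenerates only along rotations of the noise. The limiting model is not Markov, and in general it is not Gaussian.

## 1. Introduction

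Lyons' theory of rough paths [19] solves differential equations pathwise for drivers that are too irregular for classical integration. Its standard test case is fractional Brownian motion (fBm), the centred Gaussian process with independent coordinates whose increments have variance $|t-s|^{2H}$. For $H>1/4$ it has a canonical rough path lift [9]. The solutions are not Markov, and the likelihood of a discrete sample has in general no closed form. A recent survey of inference for these equations is [2].

Papavasiliou and Taylor [21] approach this likelihood by looking for a piecewise linear driver whose response passes through the data; see also [20]. They point out that different parameters enter the log-likelihood at different powers of the sampling step. Their construction needs at least as many drivers as observed coordinates, and they set the opposite case aside. That case contains the nonholonomic and kinetic models, where the noise reaches some directions only through Lie brackets. For such models the density at a single time is well understood [7, 11], but this says little about the joint law of a growing number of observations.

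The property that settles the local behaviour of a likelihood, and with it the efficiency bound, is local asymptotic mixed normality (LAMN) [17]. Gobet [13] proved it for elliptic diffusions. Gloter and Gobet [12] and Fukasawa and Ogihara [10] proved it for degenerate diffusions whose rescaled increments are asymptotically Gaussian, and estimators for such diffusions are studied in [15]. For fractional noise there are results on Gaussian models [4, 5] and on a Gaussian signal in independent non-Gaussian noise [24].

We prove LAMN for hypoelliptic equations driven by rough fBm. The rescaled increments now contain Lévy areas and higher iterated integrals, they are dependent at all lags, and they are observed without noise. We know of no earlier LAMN theorem in this setting. The main step is a central limit theorem for the hidden part of the driver, conditionally on all the data.

## 2. Setting and Main Ideas

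Throughout, $1/4<H<1/2$, $B$ is an $m$-dimensional fBm with its canonical geometric lift, and
$$dY_t=V_0(Y_t)\,dt+\sum_{\mu=1}^mV_\mu(Y_t)\,dB^\mu_t,\qquad Y_0=y_0\in\mathbb R^d,\quad t\le1.\tag{2.1}$$
We observe $y_i=Y_{i/N}$ for $0\le i\le N$, where $N$ runs through the powers of two. These data have law $P_N$ and generate the $\sigma$-field $\mathcal Y_N$. A *statistic* is a $\mathcal Y_N$-measurable variable.

We call $V_1,\dots,V_m$ *brackets of weight* $H$. If $U$ is a bracket of weight $\lambda$, then $[V_0,U]$ is a bracket of weight $\lambda+1$, and $[V_\mu,U]$ is one of weight $\lambda+H$ for $\mu\ge1$.

**Assumption 1.** The fields $V_0,\dots,V_m$ belong to $C_b^\infty$. There are brackets $Z_1,\dots,Z_d$ of weights $\lambda_1,\dots,\lambda_d$, with $Z_\mu=V_\mu$ and $\lambda_\mu=H$ for $\mu\le m$, such that:

1. the matrix $(Z_1,\dots,Z_d)$ has a bounded inverse;
2. at every point, each bracket of weight $\lambda$ lies in the span of the $Z_k$ with $\lambda_k\le\lambda$.

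This is a uniform, equiregular form of the parabolic Hörmander condition. Note that $\lambda_k\ge2H>1/2$ for $k>m$.

Let $P_N'$ be the law of the data when the vector fields are replaced by
$$V_\mu+\varepsilon\sum_{k=1}^dN^{H-\lambda_k}u^N_{\mu k}Z_k\quad(\mu\ge1),\qquad V_0+\varepsilon\sum_{k>m}N^{1-\lambda_k}u^N_{0k}Z_k,\tag{2.2}$$
with $\varepsilon=N^{-1/2}$. Here $u^N=(u^N_{\mu k})$ is any sequence of arrays of functions converging to some $u$ in $C_b^\infty$, and $u^N_{0k}=0$ for $k\le m$. Our main result, Theorem 7.1, states that
$$\log\frac{dP_N'}{dP_N}=\Delta_N(u)-\frac12\mathcal I(u)+o_P(1),\qquad \mathcal I(u)=\int_0^1I_{Y_t}(u(Y_t))\,dt,\tag{2.3}$$
where $\Delta_N(u)$ is asymptotically mixed normal with variance $\mathcal I(u)$. The quadratic form $I_y$ vanishes only on rotations of the noise. So the $Z_k$-component of a noise field has rate $N^{1/2+\lambda_k-H}$, and for $k>m$ the $Z_k$-component of the drift has rate $N^{\lambda_k-1/2}$. We do not treat $H\ge1/2$ or linearly dependent noise fields, and we do not construct a global estimator.

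A linear segment cannot match a step when $d>m$. In Section 3 we keep the rough driver and add a small piecewise linear correction to it instead. In Section 4 a triangular change of variables, as in [21], gives a likelihood on the space of drivers. The true likelihood is asymptotically its conditional expectation given the data, much as the score is a conditional divergence in [13].

In Section 5 we study the limiting stationary model. We reveal a Gaussian process that makes long blocks of the driver independent, and prove that it adds no information to first order. Section 6 gives examples, and Section 7 proves (2.3).

### 2.1. The noise

Extend $B$ to $\mathbb R$ and put $\omega(t)=N^HB_{t/N}$, which is again an fBm. Its *cells* are the paths $\omega_i=\omega(i+\cdot)-\omega(i)$ on $[0,1]$, with increments $\xi_i=\omega_i(1)$. We write $\xi=(\xi_i)_{i\in\mathbb Z}$ and $\omega_I=(\omega_i)_{i\in I}$, and $\tau$ for the shift by one cell.

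Fix $p\in(1/H,4)$, and let $\|\omega_i\|$ be the homogeneous $p$-variation norm of the lifted cell. It has all moments. Adding a piecewise linear path always means rough path translation. Writing $\|\cdot\|_q$ for $L^q$ norms, the Euler estimates [9] give, for all $q<\infty$,
$$\|Y_t-Y_s\|_q\le C|t-s|^H,\qquad\Big\|Y_t-Y_s-\sum_{\mu\ge1}V_\mu(Y_s)(B^\mu_t-B^\mu_s)\Big\|_q\le C|t-s|^{2H}.\tag{2.4}$$

The Cameron–Martin space $\mathcal H$ of $\omega$ consists of the continuous paths with $h_0=0$ and finite squared norm
$$\Lambda(h)=\int|h_s-h_t|^2\,d\nu,\qquad d\nu=c_H|s-t|^{-2-2H}ds\,dt.$$
We write $\Lambda(h,g)$ for the inner product and $W(h)$ for the Gaussian variable attached to $h$.

If $\phi$ is a step function supported in an interval $I$, then
$$\operatorname{Var}\int\phi\,d\omega=c\iint|\phi_s-\phi_t|^2|s-t|^{2H-2}ds\,dt\ge c'|I|^{2H-2}\|\phi\|_{L^1}^2.$$
Off the diagonal, the covariance of $\dot\omega$ is $O(|s-t|^{2H-2})$. The maximal correlation of two Gaussian spaces is determined by linear variables [16]. Hence functions $F,F'$ of the increments in intervals $I,I'$ at distance $r$ satisfy
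$$|\operatorname{Corr}(F,F')|\le C\big(|I||I'|/r^2\big)^{1-H}.\tag{2.5}$$
Now let $F_j$ be centred, Hilbert space valued functions of the increments in $[jk,(j+\ell)k]$. Uniformly in $k>0$,
$$\Big\|\sum_jF_j\Big\|_q^q\le C\ell\sum_j\|F_j\|_q^q,\qquad1\le q\le2.\tag{2.6}$$
For $q=2$ this is (2.5) and Schur's test. For other $q$, interpolate the map $(F_j)\mapsto\sum(F_j-EF_j)$ between $q=1$ and $q=2$.

### 2.2. Fluctuations

A centred $f\in L^2$ is *local* if it depends on finitely many cells. Put
$$\|f\|_{\mathbb F}=\limsup_{L\to\infty}L^{-1/2}\Big\|\sum_{0\le i<L}\tau^if\Big\|_2.$$
If $f$ depends on $\ell$ consecutive cells, then
$$\|f\|_{\mathbb F}^2=\sum_{i\in\mathbb Z}E[f\,\tau^if]\le C\ell\|f\|_2^2.\tag{2.7}$$
Let $\mathbb F$ be the resulting Hilbert completion. A variable is *admissible* if it is a limit of local variables in this seminorm. It then defines an element of $\mathbb F$.

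For admissible $f$, the process $N^{-1/2}\sum_{i<Nt}\tau^if$ converges to a Brownian motion with variance $\|f\|_{\mathbb F}^2$, independent of $B$. The convergence is stable, and holds jointly for finitely many $f$ and $t$. Indeed, by (2.6) it suffices to treat polynomials in finitely many increments. Each chaos component is asymptotically normal by the Breuer–Major theorem for Gaussian vectors with summable covariances [3], and componentwise convergence implies joint convergence [22]. The covariance with any $B_s$ is $O(N^{H-1/2})$. Since variances converge, the squares of these normalised sums are uniformly integrable.

For a power of two $M$, choose a measurable map $\pi_M$ with finitely many values such that $\sup_t\|\pi_M(Y_t)-Y_t\|_4\le1/M$. Put $\bar Y_t=\pi_M(Y_{\lfloor Mt\rfloor/M})$ and $\bar y_i=\bar Y_{i/N}$. For a family $f(y)$ of admissible variables we obtain, stably as $N\to\infty$,
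$$G_N(f):=N^{-1/2}\sum_{i<N}\tau^if(y)\big|_{y=\bar y_i}\ \Longrightarrow\ \mathcal N\Big(0,\int_0^1\|f(\bar Y_t)\|_{\mathbb F}^2\,dt\Big).\tag{2.8}$$
We write $\approx$ when a difference tends to zero in probability as $N\to\infty$ and then $M\to\infty$.

## 3. Existence of a Matching Driver

### 3.1. The rescaled step

We use the nilpotent approximation of Rothschild and Stein [23]. Let $\varphi_y(t,x)=e^{tV_0}e^{x\cdot Z}y$. For small $(t,x)$ this is a chart in $x$, uniformly in $y$. Write $Z_k=\sum_lz_{kl}(y,t,x)\partial_l$ in this chart. As a Taylor series in $(t,x)$,
$$\partial_{x_k}\varphi_y\sim\sum_{i,j\ge0}\frac{(-t\operatorname{ad}V_0)^i(-\operatorname{ad}(x\cdot Z))^j}{i!\,(j+1)!}Z_k,$$
with the fields evaluated at $\varphi_y(t,x)$. Give $t$ weight $1$ and $x_k$ weight $\lambda_k$. By Assumption 1, the $Z_l$-component of this series contains only monomials of weight at least $\lambda_l-\lambda_k$. By a Neumann series, the same holds for the entries $z_{kl}$ of the inverse matrix. Hence, for some $\kappa\in(0,H]$,
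$$Z_k^\delta:=\sum_l\delta^{\lambda_k-\lambda_l}z_{kl}(y,\delta t,\delta^\lambda x)\,\partial_l=\hat Z_k+O(\delta^\kappa),\tag{3.1}$$
where $\delta^\lambda x=(\delta^{\lambda_l}x_l)_l$. This holds with all derivatives, for bounded $(t,x)$ and uniformly in $y$. In the first $m$ components the error is $O(\delta^H)$. The limit is
$$\hat Z_k=\partial_k+\sum_{l:\,\lambda_l>\lambda_k}p_{kl}(y,t,x)\,\partial_l,$$
where $p_{kl}$ is a polynomial in $(t,x)$, homogeneous of weight $\lambda_l-\lambda_k$.

Passing to the limit in the bracket relations shows that $[\hat Z_k,\hat Z_l]$ and $[\partial_t,\hat Z_k]$ are combinations of the $\hat Z_j$ with coefficients depending only on $y$. So the $\hat Z_k(t,\cdot)$ are left-invariant fields for a nilpotent group law on $\mathbb R^d$, written in exponential coordinates. Each $\hat Z_k$ is a bracket of $\partial_t,\hat Z_1,\dots,\hat Z_m$.

Let $a=(a_{\mu k})$ be an array of numbers with $a_{0k}=0$ for $k\le m$. Define $X(y,\omega_0,a)=x_1$, where
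$$dx_t=\sum_{\mu=1}^m\hat Z_\mu(t,x_t)\,d\omega^\mu+\sum_{\mu=0}^m\sum_{k=1}^da_{\mu k}\hat Z_k(t,x_t)\,d\omega^\mu,\qquad x_0=0,\quad d\omega^0=dt.\tag{3.2}$$
The system is triangular, so $X$ is a finite combination of iterated integrals. Its first $m$ coordinates are $\xi_0+A(a)\xi_0$, where $A(a)_{k\mu}=a_{\mu k}$ for $1\le k,\mu\le m$.

Put $\delta=1/N$. Define $X^N(y,\omega_0,\varepsilon)$ by writing the solution for the fields (2.2), one step after starting from $y$, as $\varphi_y(\delta,\delta^\lambda X^N)$.

Let $\mathcal E$ be the space of paths $[0,1]\to\mathbb R^m$ that start at $0$ and are piecewise linear on a dyadic mesh $1/K$. We write $\partial_c$ for the derivative with respect to translation of a cell by $c\in\mathcal E$. The letter $b$ denotes exponents that do not depend on $K$.

**Lemma 3.1.** *Let $N$ be large, $\|\omega_0\|\le N^{H/2}$ and $0\le\varepsilon\le1$. Then $X^N$ is well defined, and every derivative $\partial$ in $(y,\varepsilon,c)$, including that of order zero, satisfies*
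$$|\partial X^N|+N^\kappa\big|\partial\big(X^N(y,\omega_0,\varepsilon)-X(y,\omega_0,\varepsilon u^N(y))\big)\big|\le C(1+\|\omega_0\|)^b.$$
*For the first $m$ coordinates, $\kappa$ may be replaced by $H$.*

*Proof.* In the chart, the solution satisfies (3.2) with $Z_k^\delta$ in place of $\hat Z_k$ and $\varepsilon u^N(\varphi_y(\delta t,\delta^\lambda x))$ in place of $a$. Put $R=C_0(1+\|\omega_0\|)^{1/H}$ and $x'=R^{-\lambda}x$. In the new variable, $Z_k^\delta$ becomes $R^{-\lambda_k}Z_k^{R\delta}(t/R,x')$, and $R\delta$ is small. For large $C_0$ the equation has a small driver, so $x'$ stays in the unit ball. There the solution is smooth in the parameters, and it and its derivatives are Lipschitz in the vector fields, with uniform bounds [9]. Apply (3.1) at scale $R\delta$. Undoing the scaling costs a power of $R$. ∎

### 3.2. Non-degeneracy and matching

For a surjective matrix $S$, let $S^+=S^\top(SS^\top)^{-1}$. Put
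$$\Theta(\omega_0)=1+\|\omega_0\|+\sup_y\big|(\partial_cX(y,\omega_0,0))^+\big|,$$
with $\Theta=\infty$ if surjectivity fails for some $y$.

**Lemma 3.2.** *For every $q<\infty$, the mesh $K$ can be chosen so that $\Theta\in L^q$.*

*Proof.* Let $\vartheta$ be the vector of coefficients of the $p_{kl}$. We let it range over the compact closure of its values, where the algebraic properties above persist. Split $[0,1]$ into $J$ equal dyadic intervals. By left invariance, $X=g_1\cdots g_J$, where $g_j$ is the solution over the $j$th interval started from $0$. Put $D_j=\det(\partial_cg_j\,\partial_cg_j^\top)$. Group translations have unipotent polynomial Jacobians, so
$$|(\partial_cX)^+|\le C(1+\|\omega_0\|)^b\big(\max_jD_j\big)^{-1/2}.$$

We first show that $D_j\not\equiv0$ for large $K$. Let $\Phi_t$ be the Jacobian of the flow on the $j$th interval. Up to a linear isomorphism, the derivatives of $g_j$ in all dyadic piecewise linear directions span the same space as the vectors $\Phi_t^{-1}\hat Z_\mu(t,x_t)$, $\mu\le m$.

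Choose a piecewise linear driver and an interior time $t_1$ that maximise the dimension of this span over $t\le t_1$. A covector annihilating it also annihilates $\Phi_t^{-1}\hat Z_\mu$ along every continuation of the driver. For any field $U$, the time derivative of $\Phi_t^{-1}U$ is $\Phi_t^{-1}[\partial_t+\sum\dot\omega^\mu\hat Z_\mu,U]$, and the slopes $\dot\omega$ are arbitrary. By induction the covector annihilates all brackets, so it is zero.

The lifted fBm has full support among geometric rough paths [9]. By compactness, a single $K$ therefore gives $\inf_{\vartheta,j}\|D_j\|_2>0$.

The $D_j$ are Wiener polynomials whose degree is at most some $n_0$, independent of $J$ and $K$. The Carbery–Wright inequality [6] gives $P(D_j<\eta)\le C_J\eta^{1/n_0}$. By [8], jointly Gaussian blocks whose covariance is at most $C_1$ times its block diagonal satisfy $P(\bigcap A_j)\le\prod P(A_j)^{1/C_1}$, for events $A_j$ of the separate blocks. By (2.6), this applies with $C_1$ independent of $J$. Thus
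$$P\big(\max_jD_j<\eta\big)\le C_J\eta^{J/(n_0C_1)}.$$

Finally, $D_j$ is Lipschitz in $\vartheta$, with a constant that has all moments. On the event that this constant is below $1/\eta$, use an $\eta^2$-net in $\vartheta$. It has $O(\eta^{-b})$ points, with $b$ independent of $J$. For large $J$, the variable $\inf_\vartheta\max_jD_j$ therefore has any prescribed negative moment. ∎

Define
$$v(y,\omega_0)=-(\partial_cX)^+\,\partial_\varepsilon X(y,\omega_0,\varepsilon u(y))\big|_{\varepsilon=0}\in\mathcal E.$$
Its increment is $v(1)=-A(u(y))\xi_0$. For large $K$, the field $v$ and its derivatives of order at most two in $(y,c)$ are bounded, uniformly in $y$, by a variable in $L^8$.

**Lemma 3.3.** *For a suitable $K$ and all large $N$, there is a measurable field $v^N(y,\omega_0)\in\mathcal E$, smooth and compactly supported on each coset of $\mathcal E$, with the following properties.*

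1. *The map $\omega_0\mapsto\omega_0+N^{-1/2}v^N$ is a diffeomorphism of each coset, with derivative within $1/2$ of the identity.*
2. *Outside an event of probability $o(1/N)$, for all $y$,*
$$X^N\big(y,\omega_0+N^{-1/2}v^N,N^{-1/2}\big)=X^N(y,\omega_0,0).$$
3. *$\sup_y\big(|v^N-v|+|\partial_c(v^N-v)|\big)\to0$ in $L^8$.*
4. *$\big\|\sup_y|v^N(1)+A(u^N(y))\xi_0|\big\|_2\le CN^{-H}$.*

*Proof.* A translation smaller than a suitable negative power of $\Theta$ changes $\Theta$ by at most a constant factor. Mollifying an indicator along $\mathcal E$ therefore gives a cutoff $\chi$ that equals $1$ on $\{\Theta\le N^\eta\}$ and vanishes outside $\{\Theta\le CN^\eta\}$. Its first three derivatives are $O(\Theta^b)$.

Choose $\eta$ small, independently of $K$. By Lemma 3.1, the field
$$w=-\chi\,(\partial_cX^N)^+\partial_\varepsilon X^N$$
is defined for $0\le\varepsilon\le N^{-1/2}$, and it and its first three derivatives in $(\varepsilon,c)$ are $O(\Theta^b)$. Let $N^{-1/2}v^N$ be the displacement under its flow from $\varepsilon=0$ to $\varepsilon=N^{-1/2}$. This displacement is $O(N^{b\eta-1/2})$ in $C^1$, which gives (1).

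If $\Theta\le N^{\eta/2}$, the flow stays in $\{\chi=1\}$, so $X^N$ is constant along it. On this event, Lemma 3.1 bounds the error in (3) by $o(1)\Theta^b$. The first $m$ coordinates of the identity $\partial_cX^Nw+\partial_\varepsilon X^N=0$ bound the error in (4) by $CN^{-H}\Theta^b$. Off this event, both errors are $O(\Theta^b)$. Now take $q$ large in Lemma 3.2. ∎

## 4. Construction of the Likelihood

We identify $z=(z_i)_{i<N}\in\mathcal E^N$ with the path that has cells $z_i$ and is constant outside $[0,N]$. Suppose that $z_i$ is a function of $\omega_0,\dots,\omega_i$, smooth and compactly supported along $\mathcal E$ in the last cell. Let $\partial_cz_i$ be its derivative in that cell, and put
$$\operatorname{div}z=W(z)-\sum_i\operatorname{tr}\partial_cz_i,\qquad\mathsf Q(z)=\Lambda(z)+\sum_i\operatorname{tr}\big((\partial_cz_i)^2\big).$$
Here $W$ is evaluated by linearity on the finite-dimensional space $\mathcal E^N$. Gaussian integration by parts gives
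$$E(\operatorname{div}z)^2=E\,\mathsf Q(z).\tag{4.1}$$
For a cross term between cells $i<j$, one integrates by parts in cell $j$ only, so no regularity in earlier cells is needed. By the cutoff in Lemma 3.3, these formulas also apply to fields built from $v$.

Take $z_i=v^N(y_i,\omega_i)$ and $h=N^{-1/2}z$, and define
$$\mathcal L_N=\exp\Big(-W(h)-\frac12\Lambda(h)\Big)\prod_{i<N}\det(\mathrm{Id}+\partial_ch_i).$$
Condition on the part of $\omega$ that is independent of $W(\mathcal E^N)$. Then $\omega\mapsto\omega+h$ is a triangular bijection of a finite-dimensional Gaussian space. Changing variables one cell at a time gives
$$E[F(\omega+h)\mathcal L_N]=E[F(\omega)].\tag{4.2}$$

Let $s(y)=-\operatorname{div}v(y,\omega_0)$, with the field placed in cell $0$. It is linear in $u(y)$. It is not local, because $W$ is not.

**Lemma 4.1.** *The variable $s(y)$ is admissible, and $y\mapsto s(y)\in\mathbb F$ is bounded and Lipschitz.*

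*Proof.* Let $\zeta$ be the path with cells $v(y,\omega_i)$, $0\le i<\ell$, and put $F=-\operatorname{div}\zeta=\sum_{i<\ell}\tau^is$. The cell increments of $\zeta$ are $-A(u(y))\xi_i$. Hence
$$E|\zeta_t-\zeta_{t'}|^2\le C\min(r^2,r^{2H}),\qquad r=\big|[t,t']\cap[0,\ell]\big|.\tag{4.3}$$
By (4.1) and stationarity, $\ell^{-1}\|F\|_2^2$ has a limit $J(y)\le C$. The same argument for $v(y)-v(y')$ gives the Lipschitz bound.

Let $f=E[F\mid\omega_{[0,\ell)}]$. For deterministic $g\in\mathcal H$, the variance of $E[W(g)\mid\omega_{[0,\ell)}]$ is the least value of $\Lambda$ among paths that agree with $g$ on $[0,\ell]$. This is at least the part of the integral $\Lambda(g)$ over $[0,\ell]^2$. By (4.3),
$$\|F-f\|_2^2\le\int_{\mathbb R^2\setminus[0,\ell]^2}E|\zeta_t-\zeta_{t'}|^2\,d\nu=O(\log\ell).$$

Put $F_j=\tau^{j\ell}F$ and $f_j=\tau^{j\ell}f$. Integration by parts gives $E[Ff_j]=0$ for $j\ne0$. Therefore
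$$\lim_{n\to\infty}\frac1{n\ell}\Big\|\sum_{j<n}(F_j-f_j)\Big\|_2^2=J(y)-\frac{\|f\|_2^2}{\ell}+\frac1\ell\sum_{j\ne0}E[ff_j].$$
For each $j\ne0$ we have $E[ff_j]=-E[(F-f)f_j]=o(\ell)$, and (2.5) bounds it by $C\ell|j|^{2H-2}$. So the right side tends to zero as $\ell\to\infty$. Averaging over the $\ell$ positions of the blocks gives $\|s-f/\ell\|_{\mathbb F}\to0$. ∎

**Proposition 4.2.** *Let $\mathcal J=\int_0^1\|s(Y_t)\|_{\mathbb F}^2\,dt$. Then $\log\mathcal L_N\approx G_N(s)-\mathcal J/2$, and the $\mathcal L_N$ are uniformly integrable. Moreover,*
$$\big\|P_N'-E[\mathcal L_N\mid\mathcal Y_N]\cdot P_N\big\|_{TV}\to0.$$

*Proof.* Expanding the determinants gives
$$\log\mathcal L_N=-N^{-1/2}\operatorname{div}z-\mathsf Q(z)/(2N)+o_P(1).$$
We compare $z$ with $\bar z_i=v(\bar y_i,\omega_i)$, for which $-N^{-1/2}\operatorname{div}\bar z=G_N(s)$.

Consider $\sum A(u^N(y_i))\xi_i$ over $r$ consecutive cells. Bisect the range repeatedly, freezing the weight at left endpoints. At length $k$ this creates $O(r/k)$ errors, each of $L^2$ norm $O((k/N)^Hk^H)$ by (2.4). Since $2H<1$, the sum has norm $O(r^H+rN^{-H})$.

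By Lemma 3.3(4), an increment of the path $z$ that covers $r\ge1$ cells satisfies the same bound. For $\bar z$ the bound is $C(1+rM/N)r^H$. Hence the region $|t-t'|>\ell$ contributes at most
$$C/\ell+C_MN^{1-4H}$$
to $E\Lambda(z)/N$ and to $E\Lambda(\bar z)/N$. The second term tends to zero because $H>1/4$.

The region $|t-t'|\le\ell$ contributes at most $C_\ell\sum|z_i-\bar z_i|^2$ to $\Lambda(z-\bar z)$. Lemma 3.3(3) and (4.1) now give
$$N^{-1/2}\operatorname{div}(z-\bar z)\approx0,\qquad\mathsf Q(z)/N\approx\mathsf Q(\bar z)/N.$$
For fixed $M$, only finitely many values $\bar y_i$ occur. Apply the ergodic theorem to the traces and to the region $|t-t'|\le\ell$, then let $\ell\to\infty$. This gives $\mathsf Q(\bar z)/N\to\int_0^1J(\bar Y_t)\,dt$, and the expansion follows.

By (2.8), $\mathcal L_N$ converges in law to $\exp(\mathcal N(0,\mathcal J)-\mathcal J/2)$. Both have mean one, which gives uniform integrability. By Lemma 3.3(2) and induction on $i$, the perturbed equation driven by $\omega+h$ passes through $y_0,\dots,y_N$ with probability tending to one. The last claim follows from (4.2) and uniform integrability. ∎

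## 5. The Limiting Case

In this section $y$ is fixed and $X_i=X(y,\omega_i,0)$. This stationary sequence contains $\xi_i$ as its first $m$ coordinates. Let $\Pi_y$ be the orthogonal projection of $\mathbb F$ onto the closure of the centred $L^2$ functions of finitely many $X_i$. By (2.7), centred smooth functions of compact support give the same closure.

### 5.1. The information

For $a=u(y)$, define the quadratic form
$$I_y(a)=\|\Pi_ys(y)\|_{\mathbb F}^2.$$
Let $X_i^\varepsilon=X(y,\omega_i,\varepsilon a)$. If $g\in C_c^\infty$ depends on finitely many terms of the sequence, integration by parts gives
$$\big\langle s(y),g(X)-Eg(X)\big\rangle_{\mathbb F}=\sum_iE[\tau^is(y)\,g(X)]=\partial_\varepsilon Eg(X^\varepsilon)\big|_{\varepsilon=0}.\tag{5.1}$$
Consequently
$$I_y(a)=\sup_g\Big\{2\,\partial_\varepsilon Eg(X^\varepsilon)\big|_{\varepsilon=0}-\sum_{i\in\mathbb Z}\operatorname{Cov}\big(g(X),\tau^ig(X)\big)\Big\}.\tag{5.2}$$
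In particular, $I_y$ is measurable in $y$ and does not depend on $K$. Call $a$ a *rotation* if $A(a)$ is antisymmetric and $a_{\mu k}=0$ for all $k>m$.

**Proposition 5.1.** *We have $I_y(a)=0$ if and only if $a$ is a rotation. For every admissible $r$,*
$$\limsup_{L\to\infty}L^{-1/2}\Big\|E\Big[\sum_{i<L}\tau^ir\ \Big|\ X_{[0,L)}\Big]\Big\|_2\le C\|\Pi_yr\|_{\mathbb F},\tag{5.3}$$
*where $C$ depends only on $H$. The Fisher information of $(X_i^\varepsilon)_{0\le i<L}$ at $\varepsilon=0$ is $LI_y(a)+o(L)$.*

*Proof.* The form vanishes exactly when (5.1) is zero for all $g$. For a rotation this follows from the rotation invariance of $\omega$.

Conversely, suppose that (5.1) is always zero. By truncation we may use polynomial $g$. The covariance of the first $m$ coordinates shows that $A(a)$ is antisymmetric, and we subtract this rotation. If anything remains, take $k$ of least weight with $a_{\cdot k}\ne0$. The perturbation leaves coordinates of lower weight unchanged and adds $\varepsilon(a_{0k}+\sum_{\mu\ge1}a_{\mu k}\xi^\mu_0)$ to coordinate $k$. Testing with $x_k$ and $x_kx_\mu$ gives a contradiction.

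For (5.3) we may assume that $r$ is local. Let $F$ be the conditional expectation. By (2.7),
$$\Big|\sum_{i\in\mathbb Z}E[F\,\tau^ir]\Big|=|\langle F,\Pi_yr\rangle_{\mathbb F}|\le C\sqrt L\,\|F\|_2\|\Pi_yr\|_{\mathbb F}.$$
The terms with $0\le i<L$ add up to $\|F\|_2^2$. The other terms within distance $\eta L$ of this range contribute at most $C_r\sqrt{\eta L}\|F\|_2$, by (2.6). The remaining ones contribute at most $C_{r,\eta}L^H\|F\|_2$, by (2.5). This proves (5.3).

By (5.1), the score of $(X^\varepsilon_i)_{i<L}$ is $E[\sum_{i<L}\tau^is\mid X_{[0,L)}]$. Apply (5.3) to $s-g$, where $g$ is a local function of $X$ close to $\Pi_ys$. ∎

### 5.2. Forgetting the boundary

For random elements $\zeta,\zeta'$ and a $\sigma$-field $\mathcal A$, put
$$\mathsf d(\zeta,\zeta'\mid\mathcal A)=E\big\|P(\zeta\in\cdot\mid\mathcal A,\zeta')-P(\zeta\in\cdot\mid\mathcal A)\big\|_{TV}.$$
This is symmetric in $\zeta$ and $\zeta'$. It does not increase when either is replaced by a function of itself. By the triangle inequality, adding such a function to $\mathcal A$ at most doubles it.

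The next lemma is a conditional ergodicity statement. The idea of deriving one from equivalence to a product measure is that of van Handel [14].

**Lemma 5.2.** *As $k\to\infty$, $\gamma(k):=\mathsf d(\omega_{<0},\omega_{\ge k}\mid\xi,X_{[0,k)})\to0$.*

*Proof.* *Step 1: given $\xi$, the law of $(\omega_{<0},\omega_{\ge1})$ is equivalent to the product of its marginals.*

The conditional Cameron–Martin space is $\mathcal Z=\{h\in\mathcal H:h|_{\mathbb Z}=0\}$. Let $\mathcal K_-$ and $\mathcal K_+$ be the orthogonal complements in $\mathcal Z$ of the paths vanishing on $(-\infty,0]$ and on $[1,\infty)$, respectively. They represent the linear functionals of the two halves.

Let $e_t=\min(\max(t,0),1)$. The conditional variance of $\omega(t)$ is bounded, and $\Lambda(e)<\infty$. So the map $h\mapsto(e_s-e_t)h_t$ is Hilbert–Schmidt from $\mathcal Z$ to $L^2(\nu)$. In particular, multiplication by $e$ preserves $\mathcal Z$. For $h\in\mathcal K_-$ and $g\in\mathcal K_+$,
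$$\Lambda(h,g)=\Lambda(eh,g)-\Lambda(h,eg)=\int(e_s-e_t)\big[h_t\cdot(g_s-g_t)-g_t\cdot(h_s-h_t)\big]d\nu.$$
Thus the cross-correlation operator is Hilbert–Schmidt. The identity $h=eh+(1-e)h$ shows that $\mathcal K_-\cap\mathcal K_+=\{0\}$, so its norm is less than one. The Feldman–Hájek theorem gives the claim.

*Step 2: given $\xi$ and all cells other than $\omega_0$, the measure class of $X_0$ depends only on $\xi_0$.*

Let $\mathsf m$ be the conditional law of the lifted cell. It is quasi-invariant under translation by dyadic piecewise linear paths with zero increment. For almost every $\omega_0$, there are dyadic piecewise linear $h_k$ such that $\omega_0-h_k$ tends to the trivial rough path. This is shown with Cameron–Martin paths in the proof of the support theorem [9, §15.8], and continuity of Young translation lets us interpolate them. Hence $\mathsf m$ has full support among geometric rough paths with increment $\xi_0$.

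Let $O$ be the set of values of $X$ at those such paths where $\partial_cX$ is onto. It is open in $\{\xi_0\}\times\mathbb R^{d-m}$. By Lemma 3.2 and disintegration along $\mathcal E_0=\{c\in\mathcal E:c(1)=0\}$, the law of $X_0$ is absolutely continuous and carried by $O$.

Conversely, let $x=X(\omega^*)\in O$, with $\partial_cX$ onto at $\omega^*$. For all $\omega_0$ near $\omega^*$, the map $c\mapsto X(\omega_0+c)$ is a submersion from a small ball of $\mathcal E_0$, and its image covers a fixed neighbourhood of $x$. Any subset $S$ of that neighbourhood with positive Lebesgue measure thus satisfies $\int\mathsf m(X(\omega_0+c)\in S)\,dc>0$. By quasi-invariance, $\mathsf m(X\in S)>0$. So the class is that of Lebesgue measure on $O$.

*Step 3.* By Steps 1 and 2, the law of $(\omega_{<0},X_0,\omega_{\ge1})$ given $\xi$ is equivalent to a product of three measures. Put $\mathcal X=\sigma(X_i:i\in\mathbb Z)$ and
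$$\mathcal T=\bigcap_k\big(\mathcal X\vee\sigma(\omega_{\ge k})\big).$$
Both are shift invariant. Given $\mathcal X$, the law of $(\omega_{<k},\omega_{>k})$ is still equivalent to a product.

Take a variable that generates $\mathcal T$ modulo null sets. Its law given $(\mathcal X,\omega_{<k})$ then has a density $p_k$ with respect to its law given $\mathcal X$. Evaluated at a copy of that variable which is independent given $\mathcal X$, the $p_k$ form a martingale. By stationarity, $E\sqrt{p_k}$ does not depend on $k$. By strict concavity, the martingale is constant. Letting $k\to+\infty$ gives $\mathcal T\subset\mathcal X\vee\sigma(\omega_{<0})$.

An event in $\bigcap_k\sigma(\xi,X_{[0,k)},\omega_{\ge k})$ is therefore a function of $(\xi,\omega_{<0},X_{\ge0})$, and also a function of $(\xi,X_0,\omega_{\ge1})$. The two functions agree almost everywhere for the product measure. Integrating out $\omega_{<0}$ shows that the event lies in $\sigma(\xi,X_{\ge0})$.

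So the increasing fields $\sigma(\xi,X_{[0,k)})$ and the decreasing fields $\sigma(\xi,X_{[0,k)},\omega_{\ge k})$ have the same limit. For $k\ge1$, the corresponding conditional laws of $\omega_{<0}$ have densities with respect to its law given $\xi$. Forward and backward martingale convergence in $L^1$ give $\gamma(k)\to0$. ∎

### 5.3. Cutting the noise into blocks

We decouple blocks by an auxiliary Gaussian process, in the spirit of the Hubbard–Stratonovich transformation.

**Lemma 5.3.** *For each $L$, one can write $\omega=\rho+\sum_j\beta_j$, with independent continuous Gaussian terms. The $\beta_j$ are supported in $[jL,(j+1)L]$ and have the same law up to translation. Their Cameron–Martin spaces contain the Lipschitz paths with that support. The construction commutes with scaling.*

*For $I=[D,L-D)$ with $1\le D<L/2$,*
$$\mathsf d(\omega_I,\rho\mid\xi,\omega_{I^c})+\mathsf d(\omega_I,\xi\mid\xi_{[0,L)})\le CD^{-H/2}.\tag{5.4}$$
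*Also, the law of $(\omega_I,\rho)$ is absolutely continuous with respect to the product of its marginals.*

*Proof.* For $h\in\mathcal H$ supported in $[0,L]$, put
$$\Gamma(h)=c\int_0^\infty\frac{\alpha^{1+2H}}{1-e^{-\alpha L}}\Big(\Big|\int_0^Le^{-\alpha t}h_t\,dt\Big|^2+\Big|\int_0^Le^{-\alpha(L-t)}h_t\,dt\Big|^2\Big)d\alpha,$$
and define $\Gamma$ on other blocks by translation. For paths supported in different blocks, $\Lambda(h,g)=-2\int h_s\cdot g_t\,d\nu$. Write $|s-t|^{-2-2H}$ as a multiple of $\int\alpha^{1+2H}e^{-\alpha|s-t|}d\alpha$. Using $2|xy|\le x^2+y^2$ and summing a geometric series, we get, for a suitable constant $c$,
$$\Lambda\Big(\sum_jh^j\Big)\le\sum_j(\Lambda+\Gamma)(h^j)$$
whenever $h^j$ is supported in block $j$. Let $\beta_j$ have Cameron–Martin form $\Lambda+\Gamma$. The inequality says that the covariance of $\sum\beta_j$ is dominated by that of $\omega$. The difference is the covariance of $\rho$.

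We use the following Gaussian fact. Suppose that further linear conditioning raises the Cameron–Martin form of a Gaussian element from $Q$ to $Q'$. By diagonalisation, the mutual information is $\frac12\log\det(Q'/Q)\le\frac12\operatorname{tr}_Q(Q'-Q)$. By Pinsker's inequality, this bounds a constant multiple of $\mathsf d^2$.

For the first term of (5.4), $Q=\Lambda$ and $Q'=\Lambda+\Gamma$, on paths that vanish at the integers and outside $I$. Sobolev embedding in each cell gives $\|h\|_{L^2}^2\le C\Lambda(h)$ for these paths. Hence
$$\operatorname{tr}_Q\Gamma\le C\int_0^\infty\alpha^{2H}\Big(1+\frac1{\alpha L}\Big)e^{-2\alpha D}d\alpha\le CD^{-1-2H}.$$

For the second term, the form $Q$ of a path on $I$ is $\Lambda(h)$, where $h$ is its minimal extension vanishing on $\mathbb Z\cap[0,L]$. Let $\chi$ equal $1$ on $I$, vanish outside $[0,L]$, and be linear in between. Then $\chi h$ vanishes on $\mathbb Z$, so $Q'\le\Lambda(\chi h)$. By minimality, $h$ is orthogonal to $(1-\chi)h$ and to $(1-\chi)^2h$. Expanding the squares, as in the IMS localisation formula, gives
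$$\Lambda(\chi h)-\Lambda(h)=\Lambda((1-\chi)h)=\int(\chi_s-\chi_t)^2\,h_s\cdot h_t\,d\nu.$$
Summed over an orthonormal basis, $|h_s||h_t|$ is at most the product of the conditional standard deviations of $\omega(s)$ and $\omega(t)$. One of $s,t$ lies in $[0,L]$, so this product is at most $C(1+|s-t|)^H$. The trace is therefore at most
$$C\int_0^\infty\min(r^2/D,r)\,(1+r)^H\,r^{-2-2H}dr\le CD^{-H}.$$

For the last claim, repeat this argument with no initial conditioning and with $\chi$ supported strictly inside $(0,L)$. Given $\rho$, the form is at most $(\Lambda+\Gamma)(\chi h)$. The standard deviations are now $C|t|^H$, and $\Gamma(\chi h)\le C_\chi\int_0^L|h|^2$. So the trace, and hence the mutual information, is finite. ∎

**Proposition 5.4.** *Let $r$ be local and $R=\sum_{i<L}\tau^ir$. Then $\|E[R\mid\rho]\|_2=o(\sqrt L)$, and*
$$\limsup_{L\to\infty}L^{-1/2}\big\|E[R\mid\rho,X_{[0,L)}]\big\|_2\le C\|\Pi_yr\|_{\mathbb F}.$$

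*Proof.* Removing the terms within $\eta L$ of the ends changes $R$ by $O(\sqrt{\eta L})$ in $L^2$. Rescale the block to $[0,1]$, so that the law of $(\omega,\rho)$ no longer depends on $L$. By Section 2.2, the remaining normalised sum converges to the same centred Gaussian law under every absolutely continuous change of measure. By Lemma 5.3, this includes conditioning on $\rho$. Truncation and the uniform integrability of $R^2/L$ give the first claim.

For the second claim, let $I=[D,L-D)$ and $I'=[2D,L-2D)$. Consider the increasing chain of $\sigma$-fields generated by
$$(\xi_{[0,L)},X_I),\quad(\xi,X_I),\quad(\xi,X_I,\omega_{<D}),\quad(\xi,X_I,\omega_{I^c}),\quad(\xi,X_I,\omega_{I^c},\rho).$$
We follow the conditional law of $\omega_{I'}$ along this chain, in mean total variation. The first and last steps change it by $O(D^{-H/2})$, by (5.4). The two middle steps change it by $O(\gamma(D))$, by Lemma 5.2. These bounds are uniform in $L$.

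Apart from $O(D)$ terms, $R$ is a function of $\omega_{I'}$. By uniform integrability, the conditional expectations of $R/\sqrt L$ at the two ends of the chain therefore merge in $L^2$, as $L\to\infty$ and then $D\to\infty$. The first field is contained in $\sigma(X_{[0,L)})$, and the last contains $\sigma(\rho,X_{[0,L)})$. Now apply (5.3). ∎

## 6. Example: A Fractional Unicycle

Let $q\in\mathbb R^2$ be a position and $\phi\in\mathbb R$ a heading. Put $\mathbf t=(\cos\phi,\sin\phi)$ and $\mathbf n=(-\sin\phi,\cos\phi)$, and consider
$$dq=\big((1+\theta_1)\mathbf t+\theta_2\mathbf n\big)\,dB^1+\theta_3\mathbf n\,dt,\qquad d\phi=dB^2.$$
At $\theta=0$, Assumption 1 holds with the frame $(\mathbf t,\partial_\phi,\mathbf n)$ and weights $(H,H,2H)$. The alternatives (2.2) become
$$\theta_1=a_1N^{-1/2},\qquad\theta_2=a_2N^{-1/2-H},\qquad\theta_3=a_3N^{1/2-2H}.$$
Let $\mathsf A_i=\frac12\int(\omega_i^2\,d\omega_i^1-\omega_i^1\,d\omega_i^2)$ be the Lévy area of cell $i$. The limiting model is
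$$X_i^\varepsilon=\big((1+\varepsilon a_1)\xi_i^1,\ \ \xi_i^2,\ \ (1+\varepsilon a_1)\mathsf A_i+\varepsilon a_2\xi_i^1+\varepsilon a_3\big).$$
By Proposition 5.1, its information is a positive definite $3\times3$ matrix, and it does not depend on $y$. Theorem 7.1 thus gives local asymptotic normality at $\theta=0$, with three different rates. The rate $N^{2H-1/2}$ for the sideways drift degenerates exactly at $H=1/4$.

The drift can also generate the brackets. For $dq=\theta\,\mathbf t\,dt$ and $d\phi=dB$, with $\theta\ne0$, the directions $\partial_\phi,\mathbf n,\mathbf t$ have weights $H$, $1+H$ and $1+2H$. The speed $\theta$ then has rate $N^{1/2+2H}$.

## 7. Convergence of the Likelihood

**Theorem 7.1.** *Let $1/4<H<1/2$, and suppose that Assumption 1 holds. There are statistics $\Delta_N(u)$, linear in $u$ up to $o_P(1)$, with the following property. For all alternatives (2.2) with $u^N\to u$ in $C_b^\infty$, the laws $P_N'$ and $P_N$ are mutually contiguous, and under $P_N$,*
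$$\log\frac{dP_N'}{dP_N}=\Delta_N(u)-\frac12\mathcal I(u)+o_P(1),\qquad\mathcal I(u)=\int_0^1I_{Y_t}(u(Y_t))\,dt.$$
*Moreover, $\Delta_N(u)$ converges stably to $\mathcal I(u)^{1/2}\mathsf G$, where $\mathsf G$ is standard normal and independent of $B$. The form $I_y$ is given by (5.2), and it vanishes exactly on rotations.*

The asymptotic minimax theorem for LAMN families [17] gives the following consequence.

**Corollary 7.2.** *Consider a finite-dimensional family of equations and invertible matrices $r_N$. Suppose that, for each $h$, the parameter $\theta_0+r_N^{-1}h$ gives alternatives (2.2) to the equation at $\theta_0$, with limit $u_h$ linear in $h$. Write $\mathcal I(u_h)=h^\top\Sigma h$, and suppose that $\Sigma$ is almost surely invertible. Then, for all estimators $\hat\theta_N$ and every bounded, continuous, nondecreasing $w\ge0$,*
$$\lim_{c\to\infty}\liminf_{N\to\infty}\sup_{|h|\le c}E_{\theta_0+r_N^{-1}h}\,w\big(|r_N(\hat\theta_N-\theta_0)-h|\big)\ge E\,w\big(|\Sigma^{-1/2}\mathsf G|\big),$$
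*where $\mathsf G$ is an independent standard normal vector.*

The proof of the theorem needs two more lemmas. The first says that the projected part of the score can be computed from the data. The second says that the orthogonal part remains Gaussian given the data.

For $g\in C_c^\infty(\mathbb R^d\times\mathbb R^{d\ell})$, let $g(y)$ denote the centred version of
$$g\big(y,X(y,\omega_0,0),\dots,X(y,\omega_{\ell-1},0)\big).$$
It is continuous in $y$ as an element of $\mathbb F$.

**Lemma 7.3.** *For every such $g$, there are statistics $T_{N,M}$ with $T_{N,M}\approx G_N(g)$.*

*Proof.* We use the rough path method for weighted sums of Liu and Tindel [18]. Define the observed steps $x_i$ by $y_{i+1}=\varphi_{y_i}(\delta,\delta^\lambda x_i)$, with $x_i=0$ if $y_{i+1}$ is outside the chart. With probability tending to one, for all $i\le N-\ell$,
$$g(y_i,x_i,\dots,x_{i+\ell-1})=(\tau^ig_N)(y_i).$$
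Here $g_N(y)$ is the same expression for the solution started at $y$, set to zero if one of its $\ell$ cells has norm above $N^{H/2}$.

Let $\mathcal S=H^{d+3}(\mathbb R^d)$, which embeds in $C_b^2$. By Lemma 3.1, $f:=g_N-Eg_N$ converges to $g(\cdot)$ in $L^2(\Omega;\mathcal S)$. For dyadic $k$, put
$$S_k=\sum_{i<N}(\tau^if)(y_{k\lfloor i/k\rfloor}).$$
Up to $o_P(\sqrt N)$, the sum $S_1$ is a statistic. By (2.6) on each of the $M$ coarse intervals, $N^{-1/2}S_{N/M}\approx G_N(g)$. It remains to compare $S_1$ with $S_{N/M}$.

For $j\in2k\mathbb Z\cap[0,N)$, let $U_j=\sum_{j+k\le i<j+2k}\tau^if$. Its norm in $L^2(\Omega;\mathcal S)$ is $O(\sqrt k)$. By (2.4),
$$S_k-S_{2k}=\sum_j\big(U_j(y_{j+k})-U_j(y_j)\big)=N^{-H}\sum_{j}\sum_{\mu\ge1}(V_\mu F_j^\mu)(y_j)+O_{L^1}\big(\sqrt N(k/N)^{2H-1/2}\big),$$
where $F_j^\mu=(\omega^\mu(j+k)-\omega^\mu(j))\,U_j$. The means $EF_j^\mu$ contribute a statistic.

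We have $\|F_j^\mu\|_{4/3}\le Ck^{H+1/2}$. By (2.6), a sum of $n$ consecutive centred terms has $L^{4/3}$ norm $O(n^{3/4}k^{H+1/2})$. The weights $F\mapsto(V_\mu F)(Y_t)$ are bounded and $H$-Hölder in $L^4(\Omega;\mathcal S^*)$. With $n_1=N/(2k)$, repeated bisection bounds the $L^1$ norm of the centred part by
$$CN^{-H}k^{H+1/2}\sum_{n\le n_1\text{ dyadic}}\frac{n_1}{n}\Big(\frac n{n_1}\Big)^Hn^{3/4}\le C\sqrt N\,(k/N)^{H-1/4}.$$
Sum over dyadic $k<N/M$. Then $N^{-1/2}(S_1-S_{N/M})$ is a statistic up to $O_{L^1}(M^{1/4-H})$. ∎

**Lemma 7.4.** *Fix $M$ and a family $r(y)$ of admissible variables. Put*
$$\mathcal V=\int_0^1\|r(\bar Y_t)\|_{\mathbb F}^2\,dt,\qquad\mathcal Q=E\int_0^1\|\Pi_{Y_t}r(\bar Y_t)\|_{\mathbb F}^2\,dt.$$
*For every real $\alpha$, with $C$ depending only on $H$,*
$$\limsup_{N\to\infty}E\Big|E\big[e^{\mathrm i\alpha G_N(r)}\mid\mathcal Y_N\big]-e^{-\alpha^2\mathcal V/2}\Big|\le C\big(|\alpha|\mathcal Q^{1/2}+\alpha^2\mathcal Q\big).$$

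*Proof.* Only finitely many $r(y)$ occur. By approximation we may assume that they are local and bounded. Fix a large power of two $L$. Let $R_j(y)$ be the sum of those $\tau^ir(y)$ that depend only on the cells $jL+1,\dots,(j+1)L-1$, and put $R_j=R_j(\bar y_{jL})$. By (2.6),
$$G_N(r)=N^{-1/2}\sum_{j<N/L}R_j+O_{L^2}(L^{-1/2}).$$
We shall let $N\to\infty$ and then $L\to\infty$.

*Step 1: blurring the block increments.* The process $\rho$ of Lemma 5.3 reveals the exact increment of $\omega$ over each block. Together with the data, this would expose the error terms of order $N^{-H}$ in Lemma 3.1. To prevent this, choose $\sigma_N$ with $N^{-H}\ll\sigma_N\ll N^{-1/4}$, and drive the equation by
$$\omega+\sigma_N\sum_{j<N/L}\zeta_j\,e(\cdot-jL).$$
Here $e$ is the ramp from Lemma 5.2, and the $\zeta_j$ are independent standard normal vectors.

We have $|\Lambda(e,e(\cdot-k))|\le C(1+|k|)^{-2H}$ and $4H>1$. So the change of covariance has squared Hilbert–Schmidt norm $O(N\sigma_N^4)\to0$, and the two drivers merge in total variation. The quantity to be estimated is a supremum of expectations against bounded functions of the data. We may therefore use the new driver from now on. The variables $R_j(y)$ are unchanged, because they do not use cell $jL$.

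*Step 2: conditional independence.* Let $\mathcal U=\mathcal Y_N\vee\sigma(\rho)$ and $m_j=E[R_j\mid\mathcal U]$. The data in block $j$ are a function of $y_{jL}$, $\rho$ and $(\beta_j,\zeta_j)$. Hence the pairs $(\beta_j,\zeta_j)$ remain independent given $\mathcal U$, and the law of each depends only on $\rho$ and the data of its own block. Since the $R_j$ are bounded,
$$E\big[e^{\mathrm i\alpha N^{-1/2}\sum R_j}\mid\mathcal U\big]=\exp\Big(\frac{\mathrm i\alpha}{\sqrt N}\sum_jm_j-\frac{\alpha^2}{2N}\sum_j\big(E[R_j^2\mid\mathcal U]-m_j^2\big)\Big)+o(1).$$
By the ergodic theorem, $N^{-1}\sum R_j^2-\mathcal V\to0$ in $L^1$ as $N\to\infty$ and then $L\to\infty$. As $\mathcal V$ is a statistic, the same holds after conditioning on $\mathcal U$. It remains to control the $m_j$.

*Step 3: the sum of the means.* Put $\tilde m_j(y)=E[R_j(y)\mid\rho]$. The variables $m_j-\tilde m_j(\bar y_{jL})$ are martingale differences when the data are revealed block by block, given $\rho$. Their sum has second moment at most $\sum Em_j^2$.

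For $j\ne j'$, conditional independence gives
$$E[\tilde m_j(y)\tilde m_{j'}(y)]=E[R_j(y)R_{j'}(y)].$$
By (2.5), the sum of their absolute values over $j'\ne j$ is $O(L^{2H})$. By Proposition 5.4, $E\tilde m_j(y)^2=o(L)$. There are finitely many coarse intervals and values of $\bar y$, so $N^{-1/2}\sum\tilde m_j(\bar y_{jL})$ is negligible. The lemma will thus follow from
$$\limsup_{L\to\infty}\limsup_{N\to\infty}\frac1N\sum_jEm_j^2\le C\mathcal Q.\tag{7.1}$$

*Step 4: passage to the limiting model.* Consider one block, started at points $y^N\to y$, and condition on $\rho$. Outside an event of vanishing probability, its data can be recoded as follows. Keep the steps $x_0,\dots,x_{L-1}$, but replace the first $m$ coordinates of $x_0$ by
$$\sigma_N^{-1}\Big(\sum_{i<L}(x_i^1,\dots,x_i^m)-\rho(L)+\rho(0)\Big).$$

Disintegrate $\beta_0$ along the paths in $\mathcal E^L$ with zero total increment. View the recoded data as a function of this finite-dimensional variable and of $\zeta_0$. By Lemma 3.1 and $\sigma_N\gg N^{-H}$, this function converges locally in $C^1$. Its limit consists of $\zeta_0$ and $(X(y,\omega_i,0))_{i<L}$ with $\xi_0$ omitted. By Lemma 3.2, the limit is almost everywhere a submersion.

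Under these conditions, the images of any absolutely continuous finite measure converge in total variation [1]. Indeed, near a regular point one completes the limit to a diffeomorphism and changes variables. A partition of unity and approximation in $L^1$ give the general case.

Apply this to the conditional law, and to its product with the bounded variable $R_0(y')$. It follows that the second moment, given $\rho$, of $E[R_0(y')\mid\rho,\text{block data}]$ converges to
$$\Psi(y,y',\rho)=E\Big[\,E\big[R_0(y')\mid\rho,(X(y,\omega_i,0))_{i<L}\big]^2\ \Big|\ \rho\Big].$$
This holds for all sequences $y^N\to y$, outside a single null set of $\rho$. So the convergence is locally uniform in the starting point, and $\Psi$ is continuous in $y$.

The blocks of increments of $\rho$ form a stationary Gaussian sequence whose correlations tend to zero, so they are ergodic. Approximating $Y$ by step functions with finitely many values, we get
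$$\lim_{N\to\infty}\frac1N\sum_jEm_j^2=E\int_0^1\frac1L\,\bar\Psi(Y_t,\bar Y_t)\,dt,\qquad\bar\Psi(y,y')=E\Psi(y,y',\rho).$$
By (2.6), $\bar\Psi/L$ is bounded uniformly in $L$. Proposition 5.4 and Fatou's lemma give (7.1). ∎

*Proof of Theorem 7.1.* Let $\mathsf p=\int_0^1P(Y_t\in\cdot)\,dt$. The family $y\mapsto\Pi_ys(y)$ is a limit, in $L^2(\mathsf p;\mathbb F)$, of families $g(y)$ as in Lemma 7.3. Indeed, take a countable dense set of test functions of the $X_i$, and multiply them by test functions of $y$. A family orthogonal to all these products is annihilated by $\Pi_y$ for $\mathsf p$-almost every $y$.

We now take limits in the order $N\to\infty$, $M\to\infty$, $g\to\Pi s$. By Proposition 4.2 and Lemma 7.3,
$$\log\mathcal L_N\approx T_{N,M}+G_N(s-g)-\mathcal J/2.$$
Apply Lemma 7.4 to $r=s-g$, which is bounded and continuous in $y$. In our iterated limit,
$$\mathcal Q\to0,\qquad\mathcal V\to\int_0^1\|s(Y_t)-\Pi_{Y_t}s(Y_t)\|_{\mathbb F}^2\,dt=\mathcal J-\mathcal I(u).$$
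So the law of $G_N(s-g)$ given the data converges in probability to $\mathcal N(0,\mathcal J-\mathcal I(u))$.

The variables $\mathcal J$ and $\mathcal I(u)$ are functions of $Y$. Since the $\mathcal Y_N$ increase to $\sigma(Y)$, both are asymptotically statistics. By (2.8), $G_N(g)$ converges stably to $\mathcal N(0,\mathcal I(u))$, so $T_{N,M}$ is tight. Truncating $\mathcal L_N$ and using its uniform integrability, we may integrate out the Gaussian term. This gives
$$E[\mathcal L_N\mid\mathcal Y_N]-\exp\Big(G_N(g)+\frac{\mathcal J-\mathcal I(u)}2-\frac{\mathcal J}2\Big)\to0$$
in probability. By Proposition 4.2, it follows that
$$\log\frac{dP_N'}{dP_N}-G_N(g)+\frac12\mathcal I(u)\to0\tag{7.2}$$
in probability. The limiting likelihood ratio is positive and has mean one, which gives mutual contiguity.

Define $\Delta_N(u)$ as the log-likelihood ratio for the constant sequence $u^N=u$, plus $\frac12E[\mathcal I(u)\mid\mathcal Y_N]$, and as zero where the ratio vanishes. By (7.2), $\Delta_N(u)-G_N(g)\to0$ in the iterated limit. This gives the stable convergence, and the expansion for every sequence $u^N\to u$. Linearity follows because $\Pi s$ is linear in $u$ and $G_N$ is linear. The kernel of $I_y$ was found in Proposition 5.1. ∎
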